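# Approximation Rates for Distribution Free Learning with Pairwise Mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract— The strong mixing coefficients of a Markov chain are determined by pairs of observations. This paper asks how well a regressor can be learned when pairwise mixing is retained and the Markov property is dropped. Suppose that the priors have Kolmogorov widths of order $n^{-r}$ in $C(X)$. We show that the rate $m^{-r/(2r+1)}$ for independent samples can be guaranteed if and only if $r\ge 1/2$. For $(7-\sqrt{33})/8\le r<1/2$, the optimal guarantee is**

$$\underset{\mathbf z\in Z^m}{\mathrm E}\big(\|f_\rho-f_{\mathbf z}\|_{L^2(\rho_X)}\big)\approx m^{-\frac{r(r+1)}{4r+1}}$$

**up to logarithmic factors. It is attained by a new saddle point estimator. The lower bound holds for every $r<1/2$, for every estimator, and for exactly pairwise independent observations. The loss is specific to distribution free learning: if the marginal $\rho_X$ is known, the rate for independent samples is attained for every $r>0$.**

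## I. Introduction

Error bounds in learning theory combine an assumption on the regressor with an assumption on the measurement process. In the framework of Cucker and Smale [5] and of DeVore, Kerkyacharian, Picard and Temlyakov [7], the first is a rate of approximation in the uniform norm, and the second is that the observations are independent and identically distributed (IID). Kurdila and Xu [12] kept the first assumption and allowed the observations to form an exponentially strongly mixing Markov chain.

Two features of their setting suggest a question. Their mixing assumption can be checked on two observations at a time, because the process is Markov. Their approximation assumption concerns linear subspaces, on which the quadratic risk is described by a mean vector and a covariance matrix, and the variance of the empirical versions of these involves only pairs. Is mixing of pairs, then, all that learning requires?

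This paper shows that the answer depends on the smoothness of the regressor and on whether the input distribution is known.

### A. Learning Theory: The Regression Problem

Let $X\subset\mathbb R^d$ be compact, $Y=[-M,M]$ and $Z=X\times Y$. We observe $\mathbf z=\{(x_k,y_k)\}_{k=1}^m$, where $m\ge2$ and every $z_k=(x_k,y_k)$ has the same unknown law $\rho$. Write $\rho_X$ for its marginal on $X$, $f_\rho(x)=\int y\,\rho(dy|x)$ for the regressor, and $\rho_m$ for the empirical measure. The integral of $F$ against $\rho$ is written $\rho F$.

The norms of $L^2(\rho_X)$, $L^2(\rho_m)$ and $C(X)$ are $\|\cdot\|$, $\|\cdot\|_m$ and $\|\cdot\|_\infty$. For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm. The quadratic risk satisfies

$$\mathcal E(f):=\rho\,(f-y)^2=\|f-f_\rho\|^2+\mathcal E(f_\rho).\tag{1}$$

An estimator $\mathbf z\mapsto f_{\mathbf z}$ may use the knowledge that $f_\rho$ lies in a set of priors $\Theta$. Unless we say otherwise, it may not use $\rho_X$.

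### B. The Approximation Theoretic Framework for IID Measurements

We say that $\Theta\subset C(X)$ has *order* $r>0$ if it lies in the ball of radius $R_0$ and there are subspaces $\mathscr L_n\subset C(X)$ with

$$\dim\mathscr L_n\le n,\qquad \sup_{f\in\Theta}\inf_{g\in\mathscr L_n}\|f-g\|_\infty\le C_1n^{-r},\qquad n\ge1.\tag{2}$$

Equivalently, $\Theta$ is bounded and its Kolmogorov widths in $C(X)$ are $O(n^{-r})$.

*Theorem 1 (Theorem 4.1, [7]):* Let the observations be IID and let $f_\rho\in\Theta$, where $\Theta$ has order $r$. Least squares over a suitable ball of $\mathscr L_n$, with $n\approx(m/\ln m)^{1/(2r+1)}$, satisfies $\mathrm E\|f_\rho-f_{\mathbf z}\|\le C(\ln m/m)^{r/(2r+1)}$.

Hölder classes show that no estimator can guarantee a rate faster than $m^{-r/(2r+1)}$ (see [16], [7]). We call this the *IID rate*.

We will use a multiscale hypothesis set. Put $V_0=\mathscr L_1$ and $V_j=\mathscr L_{2^j}+\mathscr L_{2^{j-1}}$ for $j\ge1$, so that $\dim V_j\le2^{j+1}$. By John's theorem [11], $V_j$ has a basis, written as a vector function $\phi_j$, for which

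$$\mathscr K_j:=\{c_j:\|c_j\cdot\phi_j\|_\infty\le1\}$$

lies between the Euclidean balls of radii $(\dim V_j)^{-1/2}$ and $1$. Thus

$$|c_j|\le1\quad(c_j\in\mathscr K_j),\qquad |\phi_j(x)|^2\le2^{j+1}\quad(x\in X).\tag{3}$$

Set $a_j=(R_0+(1+2^r)C_1)2^{-jr}$ and define

$$f_c=\sum_{j=0}^Ja_j\,c_j\cdot\phi_j,\qquad \mathscr K=\prod_{j=0}^J\mathscr K_j,\qquad \mathscr H_J=\{f_c:c\in\mathscr K\}.$$

Telescoping the best approximations to $f_\rho\in\Theta$ from the spaces $\mathscr L_{2^j}$ gives $c^\circ\in\mathscr K$ with

$$\|f_\rho-f_{c^\circ}\|_\infty\le C_12^{-Jr}.\tag{4}$$

### C. Learning from Dependent Measurements

Using the Bernstein inequality of Modha and Masry [15], Kurdila and Xu obtained the following extension.

*Theorem 2 (Theorem 3, [12]):* For a stationary Markov chain with strong mixing coefficients $\alpha(n)\le\overline\alpha e^{-\gamma n^\beta}$, Theorem 1 holds for large $m$ with $m$ replaced by a number $a\approx m^{\beta/(\beta+1)}$.

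Later work gives sharper concentration inequalities [13], general oracle inequalities [9], and conditions under which dependence does not affect the leading term of the error [6], [18]. These results assume approximate independence between long stretches of the process.

The closest earlier work is that of Sun and Wu [17], whose analysis of kernel ridge regression rests on second moments. For a source condition of order $r<1/2$ and fast mixing, it gives the exponent $3r/(4r+4)$. Their hypothesis differs from (2), but it is the natural benchmark: under either hypothesis, accuracy $n^{-r}$ is reached with norm about $n^{1/2-r}$ in a space with a bounded kernel.

It is also known that pairwise independent sampling can require about $n^2$ samples to preserve a quadratic form in dimension $n$ [2], [8]. This explains why $r=1/2$ is special for least squares. It does not give a lower bound for arbitrary estimators, as Theorem 5(ii) below makes clear.

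### D. Results in this Paper

We call the observations *pairwise mixing* if they have a common law and, for fixed positive $\overline\alpha,\beta,\gamma$,

$$\alpha\big(\sigma(z_k),\sigma(z_{k+n})\big)\le\overline\alpha e^{-\gamma n^\beta},\qquad k,n\ge1.\tag{5}$$

The coefficient $\alpha$ is recalled in Section II. Throughout, $C$ and $c_0$ denote positive constants that may change from line to line and depend at most on $r,M,R_0,C_1,\overline\alpha,\beta,\gamma$.

We first describe the estimator for $0<r<1/2$. Set

$$\sigma(r)=\min\left\{\frac{r(r+1)}{4r+1},\ \frac{4r}{4r+5}\right\},$$

$$n=m^{\sigma(r)/r},\quad J=\lfloor\log_2n\rfloor,\quad \varepsilon=n^{-r},\quad \delta^2=\frac{n^{1+2r}}m,\quad \kappa_j=\frac{\delta^2m}{4^j}.\tag{6}$$

Let $\mathscr M_j$ be the convex hull of $\{\phi_j(x)\phi_j(x)^T:x\in X\}$. This compact set consists of the second moment matrices of $\phi_j$ under all probability measures on $X$. It contains $\hat\Sigma_j=\rho_m(\phi_j\phi_j^T)$. For $c\in\mathscr K$ and $S\in\prod_{j\le J}\mathscr M_j$, define

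$$\mathcal L_m(c,S)=\rho_m(f_c-y)^2+\varepsilon^2\sum_{j=0}^J\Big\{c_j^T(I+\hat\Sigma_j+S_j)c_j-\kappa_j|S_j-\hat\Sigma_j|^2\Big\}.\tag{7}$$

This function is strongly convex in $c$ and strongly concave in $S$. It therefore has a unique saddle point $(\hat c,\hat S)$, which depends continuously on $\mathbf z$.

The variable $S$ is there because a pairwise independent sample can miss a direction that is large in $L^2(\rho_X)$. Formula (7) penalizes a candidate under input distributions whose second moments are near the observed ones. The uniform norm in (2) keeps this penalty small at $c^\circ$, whichever distribution is used.

*Theorem 3:* Let $0<r<1/2$, let $\Theta$ have order $r$, and let the observations be pairwise mixing with $f_\rho\in\Theta$. Then $f_{\mathbf z}=f_{\hat c}$ satisfies

$$\mathrm E\|f_\rho-f_{\mathbf z}\|\le C(\ln m)^{\frac32+\frac1{2\beta}}\,m^{-\sigma(r)}.$$

The estimator does not use the mixing parameters. Its exponent is strictly larger than $3r/(4r+4)$ for every $0<r<1/2$.

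*Theorem 4:* Let $0<r<1/2$ and $Y=[-1,1]$. There are a compact $X\subset\mathbb R$ and a convex, centrally symmetric $\Theta\subset C(X)$ of order $r$ with the following property. For every sufficiently large $m$ and every estimator, there is a strictly stationary, pairwise independent process with $f_\rho\in\Theta$ for which

$$\mathrm E\|f_\rho-f_{\mathbf z}\|\ge c_0(\ln m)^{-3}\,m^{-\frac{r(r+1)}{4r+1}}.$$

The loss in Theorem 4 requires both low smoothness and an unknown marginal.

*Theorem 5:* Let $\Theta$ have order $r$, let the observations be pairwise mixing with $f_\rho\in\Theta$, and take $J=\lfloor(\log_2m)/(2r+1)\rfloor$. Then $\mathrm E\|f_\rho-f_{\mathbf z}\|\le Cm^{-r/(2r+1)}$ in each of the following cases:

(i) $r\ge1/2$ and $f_{\mathbf z}$ is a least squares estimator over $\mathscr H_J$;

(ii) $r<1/2$, the marginal $\rho_X$ is known, and $f_{\mathbf z}$ minimizes $\|f\|^2-2\rho_m(yf)$ over $\mathscr H_J$.

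For $r<1/2$ we have $r(r+1)/(4r+1)<r/(2r+1)$. Moreover, the first entry in the definition of $\sigma(r)$ is the minimum exactly when $4r^2-7r+1\le0$. This gives the following summary.

*Corollary 1:* Under pairwise mixing, the IID rate is attainable for every set of priors of order $r$ if and only if $r\ge1/2$. For $r_0\le r<1/2$, where $r_0=(7-\sqrt{33})/8\approx0.157$, the optimal exponent is $r(r+1)/(4r+1)$.

For example, at $r=1/4$ the optimal exponent is $5/32$. It lies strictly between the ridge exponent $3/20$ and the IID exponent $1/6$.

We do not determine the optimal exponent for $r<r_0$. There, Theorems 3 and 4 place it between $4r/(4r+5)$ and $r(r+1)/(4r+1)$.

## II. Measurement Process

For two $\sigma$-fields on a probability space, let

$$\alpha(\mathscr A,\mathscr B)=\sup_{A\in\mathscr A,\,B\in\mathscr B}|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|.$$

The strong mixing coefficient $\alpha(n)$ applies this to the past up to time $k$ and the future from time $k+n$. For a Markov chain, the past and future can be replaced by $\sigma(z_k)$ and $\sigma(z_{k+n})$ without changing the coefficient [3]. So (5) is exactly the mixing hypothesis of Theorem 2 when the process is Markov. Every pairwise independent process also satisfies (5).

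For a random vector $U$, let $Q_U(u)=\inf\{t\ge0:\mathrm P(|U|>t)\le u\}$. Our upper bounds use the dependence assumption only through the following inequality of Merlevède, Peligrad and Utev.

*Theorem 6 ([14]):* For bounded random vectors $U,U'$ in a separable Hilbert space,

$$|\mathrm E\langle U,U'\rangle-\langle\mathrm EU,\mathrm EU'\rangle|\le C\int_0^{\alpha(\sigma(U),\sigma(U'))}Q_U(u)Q_{U'}(u)\,du,$$

where $C$ is an absolute constant.

Put $\ell(u)=(\ln(e/u))^{1/\beta}$. At most $C\ell(u)$ lags $n$ satisfy $\overline\alpha e^{-\gamma n^\beta}>u$. Expanding the square therefore gives, for every fixed bounded vector or matrix function $F$ on $Z$,

$$\mathrm E|(\rho_m-\rho)F|^2\le\frac Cm\int_0^1\ell(u)Q_F(u)^2\,du\le\frac Cm\sup|F|^2.\tag{8}$$

If $\rho|F|^2\le V$ and $\sup|F|^2\le V/\lambda$ for some $0<\lambda\le1$, we split the integral at $\lambda$ and use $\ell(\lambda u)\le\ell(\lambda)\ell(u)$ to obtain

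$$\mathrm E|(\rho_m-\rho)F|^2\le C\ell(\lambda)V/m.\tag{9}$$

## III. Proofs

*Proof:* [Proof of Theorem 3] There are four steps. The first records the relations among the parameters. The second compares the empirical saddle point with its ideal counterpart. The last two convert this comparison into an $L^2(\rho_X)$ bound, at dimensions below and above $\sqrt m$ respectively.

**Step (1):** The definitions (6) give $n\ge\sqrt m$, $n^{4r+1}\le m^{r+1}$, $n^{4r+5}\le m^4$ and $n^{1+2r}\ge m^{3/4}$. Hence

$$\delta m^{-r/2}\le\varepsilon,\qquad \delta^4n^3\le m^2,\qquad m^{-1/4}\le\delta^2\le1.\tag{10}$$

For $\sqrt m\le t\le n$, put $\lambda=(t/n)^{2r}$ and $D=4\delta^2t^2/(m\lambda^2)$. We claim that

$$\delta^2\le\lambda,\qquad \frac{\delta^2tD}{m}\le4\lambda,\qquad \frac{\delta^2D}{\sqrt{\lambda m}}\le4\lambda.\tag{11}$$

The first inequality follows from the first in (10). The second is equivalent to $\delta^4n^3m^{-2}(t/n)^{3-6r}\le1$, which holds by (10).

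The third is equivalent to $\delta^4t^2\le m^{3/2}\lambda^{7/2}$. Both sides are multiples of powers of $t$, so it suffices to check the endpoints. At $t=n$ we have $\delta^4n^2\le m^2/n\le m^{3/2}$. At $t=\sqrt m$ we use $\lambda\ge\delta^2$ and $\delta^3\ge m^{-1/2}$.

**Step (2):** Define $\mathcal L$ by replacing $\rho_m$ and $\hat\Sigma_j$ in (7) by $\rho$ and $\Sigma_j=\rho(\phi_j\phi_j^T)$. Let $(c,S)$ be its saddle point, which is not random.

For every vector in $\mathscr K_j$ and matrix in $\mathscr M_j$, the associated quadratic form lies in $[0,1]$. Therefore

$$\mathcal E(f_c)\le\mathcal L(c,\Sigma)\le\mathcal L(c,S)\le\mathcal L(c^\circ,S)\le\mathcal E(f_{c^\circ})+3\varepsilon^2(J+1).$$

Using (1) and (4), and also comparing the maximizer $S_j$ with the competitor $\Sigma_j$, we obtain

$$\|f_c-f_\rho\|^2\le C\varepsilon^2\ln m,\qquad \kappa_j|S_j-\Sigma_j|^2\le1.\tag{12}$$

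Write $v=\hat c-c$ and $E_j=\hat\Sigma_j-\Sigma_j$. A convex quadratic function exceeds its minimum over a convex set by at least its quadratic part evaluated at the displacement from the minimizer. Apply this to $\mathcal L_m(\cdot,\hat S)$, $-\mathcal L_m(\hat c,\cdot)$, $\mathcal L(\cdot,S)$ and $-\mathcal L(c,\cdot)$, and add. With $\Delta=\mathcal L_m-\mathcal L$, the result is

$$\begin{aligned}\Delta(c,\hat S)-\Delta(\hat c,S)\ge{}&\|f_v\|_m^2+\|f_v\|^2+2\varepsilon^2\sum_j\kappa_j|\hat S_j-S_j|^2\\&+\varepsilon^2\sum_jv_j^T(2I+\hat\Sigma_j+\Sigma_j+\hat S_j+S_j)v_j.\end{aligned}$$

By direct expansion, the left side equals

$$-2\zeta\cdot v-\|f_v\|_m^2+\|f_v\|^2-\varepsilon^2\sum_jv_j^TE_jv_j+2\varepsilon^2\sum_j\kappa_j\langle\hat S_j-S_j,E_j\rangle,$$

where

$$\zeta_j=(\rho_m-\rho)\big[\big(a_j(f_c-y)+\varepsilon^2c_j\cdot\phi_j\big)\phi_j\big].$$

The terms $\|f_v\|^2$ and $v_j^T\Sigma_jv_j$ cancel. Complete the square in $\hat S_j-S_j$ and use $2|\zeta\cdot v|\le\varepsilon^2|v|^2+\varepsilon^{-2}|\zeta|^2$. This yields

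$$\varepsilon^{-2}\|f_v\|_m^2+\sum_jv_j^T(I+\hat\Sigma_j+S_j)v_j\le\varepsilon^{-4}|\zeta|^2+\sum_j\kappa_j|E_j|^2=:\delta^2\Xi^2,\tag{13}$$

with $\Xi\ge0$. By (3) and (8),

$$\mathrm E|\zeta|^2\le\frac Cm\sum_{j\le J}2^{j(1-2r)}\le C\varepsilon^4\delta^2,\qquad \kappa_j\mathrm E|E_j|^2\le C\delta^2.$$

Thus $\mathrm E\,\Xi^2\le C\ln m$.

**Step (3):** Let $g_j=v_j\cdot\phi_j$ and $h=\sum_{2^j\le\sqrt m}a_jg_j$. From (13) and (10),

$$\|h\|_m\le\|f_v\|_m+\sum_{2^j>\sqrt m}a_j\|g_j\|_m\le(\varepsilon+Cm^{-r/2})\delta\,\Xi\le C\varepsilon\,\Xi.$$

The concatenated vector $\Phi=(a_j\phi_j)_{2^j\le\sqrt m}$ satisfies $|\Phi|^2\le Cm^{1/2-r}$. By (8), the variable $U_0=|(\rho_m-\rho)\Phi\Phi^T|$ has $\mathrm EU_0\le Cm^{-r}$. Since $\|h\|^2\le\|h\|_m^2+|v|^2U_0$ and $|v|\le\delta\,\Xi$, the Cauchy–Schwarz inequality gives

$$\mathrm E\|h\|\le C(\varepsilon+\delta m^{-r/2})\sqrt{\ln m}\le C\varepsilon\sqrt{\ln m}.\tag{14}$$

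**Step (4):** Fix $j\le J$ with $t=2^j>\sqrt m$, and take $\lambda,D$ from Step (1). We first show that the random function $g_j$ is close to a *fixed* space of dimension at most $D$.

Put

$$\Lambda=\lambda/\delta^2\ge1,\qquad G=\Sigma_j+\Lambda I,\qquad A=G^{-1/2}(\Sigma_j-S_j)G^{-1/2}.$$

Let $P$ be the spectral projection of $A$ for eigenvalues greater than $1/2$. By (12),

$$\operatorname{rank}P\le4|A|^2\le\frac4{\kappa_j\Lambda^2}=D.$$

The matrix $I-A=G^{-1/2}(S_j+\Lambda I)G^{-1/2}$ is positive semidefinite, so $I-A\succeq\frac12(I-P)$. For $w=G^{-1/2}PG^{1/2}v_j$, it follows from (13) that

$$\|g_j-w\cdot\phi_j\|^2\le|(I-P)G^{1/2}v_j|^2\le2v_j^T(S_j+\Lambda I)v_j\le2\lambda\,\Xi^2.$$

The function $w\cdot\phi_j$ belongs to the nonrandom space $W=\{(G^{-1/2}Pu)\cdot\phi_j\}$, where $u$ ranges over all coefficient vectors. Let $\psi$ be a vector of functions in $W$ forming an orthonormal basis of its image in $L^2(\rho_X)$. The basis may be empty. Then

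$$\|g_j\|\le\sqrt{2\lambda}\,\Xi+|\rho(g_j\psi)|.\tag{15}$$

Let $B=\{x:|\psi(x)|^2\le D/\lambda\}$. Since $\rho|\psi|^2\le D$, we have $\rho_X(B^c)\le\lambda$. Define

$$U_1=|(\rho_m-\rho)(1_B\psi\phi_j^T)|,\qquad U_2=|(\rho_m-\rho)(1_B\psi\psi^T)|.$$

Inequality (9) gives $\mathrm EU_1^2\le C\ell(\lambda)tD/m$ and $\mathrm EU_2^2\le C\ell(\lambda)D^2/(\lambda m)$. Hence, by (11),

$$\delta^2\,\mathrm E(1+U_1^2+U_2)\le C\lambda\,\ell(1/m).\tag{16}$$

Now decompose

$$\rho(g_j\psi)=\rho(1_{B^c}g_j\psi)+(\rho-\rho_m)(1_Bg_j\psi)+\rho_m(1_Bg_j\psi).$$

The first term has norm at most $2\sqrt\lambda$, by Bessel's inequality and $\|g_j\|_\infty\le2$. The second has norm at most $|v_j|U_1$. The third has norm at most $\|g_j\|_m(1+U_2)^{1/2}$, because $\rho_m(1_B\psi\psi^T)\preceq(1+U_2)I$.

Both $|v_j|$ and $\|g_j\|_m$ are at most $\delta\,\Xi$. Thus (15), (16) and the Cauchy–Schwarz inequality give

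$$a_j\,\mathrm E\|g_j\|\le Ca_j\sqrt{\lambda\,\ell(1/m)\ln m}\le C\varepsilon(\ln m)^{\frac12+\frac1{2\beta}}.$$

Summing over $j$ and adding the bounds from (12) and (14) proves the theorem. ■

*Proof:* [Proof of Theorem 4] The regressor will be encoded by a Gaussian field $\Phi$. The sample will also depend on a second field $\Psi$, which has no effect on the law of any two observations. A reflection of the pair $(\Phi,\Psi)$ will preserve the law of the sample but change the regressor. The choice of cells in Step (1) is the usual finite field design for pairwise independence [10], and the correction in Step (4) is in the spirit of [1].

**Step (1): The priors.** For each large $i$, choose a prime $N\in(2^i,2^{i+1})$. With $K$ a large absolute constant, set

$$s=\lceil K\ln N\rceil,\quad n=N^{\frac{2(r+1)}{4r+1}},\quad \delta=(N/n)^r,\quad \varepsilon=s^{-2}n^{-r},\quad b=2\lceil N^2/n\rceil.$$

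These definitions replace (6) in the present proof. They imply

$$N\le n\le N^2,\qquad N^{-1/2}\le\delta\le1,\qquad \varepsilon\delta\sqrt b\le2s^{-2}.\tag{17}$$

Call the elements $q=(q_1,q_2)$ of $\mathbb F_N^2$ *cells*. The cell $q$ has $s$ *coarse vertices* $(l,q_1+lq_2)$, for $1\le l\le s$. For each $q_2$, split the corresponding $N$ cells into $\lceil N/b\rceil$ groups of size at most $b$. The group containing a cell is its *fine vertex*.

There are $sN$ coarse vertices and at most $2n$ fine vertices. Distinct cells share at most one coarse vertex, and share none if their second coordinates agree. So *two distinct cells share at most one vertex of either kind*.

For a real function $\Phi$ on the vertices, let $\Phi_q\in\mathbb R^{s+1}$ list its values on the cell $q$, with the fine vertex in position $0$. For $\omega\in\{\pm1\}^s$ and $u\in\mathbb R^{s+1}$, put

$$Z_\omega(u)=\sum_{l=1}^s\omega_lu_l,\qquad H_\omega(u)=u_0-\frac{Z_\omega(u)}\delta,\qquad T_\omega(u)=\frac{Z_\omega(u)}\delta-\frac{u_0}2.$$

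On the finite set $X_N=\mathbb F_N^2\times(\{\pm1\}^s\cup\{*\})$, define

$$f_\Phi(q,\omega)=\varepsilon H_\omega(\Phi_q),\qquad f_\Phi(q,*)=0.$$

Embed the sets $X_N$ disjointly among the isolated points of $X=\{0,1,\frac12,\frac13,\dots\}$, and extend these functions by zero. Let $\Theta$ be the closed convex hull of all $f_\Phi$ with $\max_q|\Phi_q|^2\le8s$, for all the chosen primes. It is centrally symmetric.

Each generating function is the sum of a coarse and a fine part. The coarse part lies in a fixed space of dimension at most $sN$ and is bounded by $3s\varepsilon/\delta\le(sN)^{-r}$. The fine part lies in a fixed space of dimension at most $2n$ and is bounded by $3\varepsilon\sqrt s\le(2n)^{-r}$.

Let $\mathscr L_k$ be the sum of those spaces whose dimension bound, $sN$ or $2n$, is at most $k/C$. These bounds grow geometrically in $i$, so $\dim\mathscr L_k\le k$ for a suitable $C$. The omitted parts are bounded by $(k/C)^{-r}$. Thus $\Theta$ has order $r$.

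Given a large $m$, fix one of the primes with $2m\le N^2\le32m$.

**Step (2): A Gaussian density.** Let $\xi_0,\xi_1$ be standard normal and let $g$ be standard Gaussian on $\omega^\perp\subset\mathbb R^s$, all independent. Consider the vector

$$u_0=\xi_0,\qquad (u_1,\dots,u_s)=\frac{\delta(\xi_0+\xi_1)}{2s}\,\omega+\tau g,\qquad \tau^2=\frac s{s-1}\Big(1-\frac{\delta^2}{2s^2}\Big).$$

Every coordinate is standard normal. Also, $H_\omega(u)=(\xi_0-\xi_1)/2$ is independent of $(u_1,\dots,u_s)$. Let $L_\omega$ be the density of this vector relative to the standard Gaussian law. For a *standard* Gaussian $u$, these facts say that

$$\mathrm E[L_\omega(u)\mid u_l]=1,\qquad \mathrm E[L_\omega(u)H_\omega(u)\mid u_l]=\tfrac12u_0\,1_{\{l=0\}},\qquad 0\le l\le s.\tag{18}$$

Write $\Omega=2\sqrt s/\delta\le N$, and let $u_\perp$ be the projection of $(u_1,\dots,u_s)$ on $\omega^\perp$. Explicitly,

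$$L_\omega(u)=\Omega\,\tau^{1-s}\exp\Big(-2T_\omega(u)^2+\frac{Z_\omega(u)^2}{2s}+\frac{1-\tau^{-2}}2|u_\perp|^2\Big).\tag{19}$$

Since $1\le\tau^2\le s/(s-1)$ and $Z_\omega^2\le2T_\omega^2+u_0^2/2$, we have

$$e^{-1/2}\,\Omega\,e^{-2T_\omega(u)^2}\le L_\omega(u)\le\Omega\,e^{-T_\omega(u)^2+|u|^2/(2s)}.\tag{20}$$

In particular, $\mathrm EL_\omega(u)^8\le C\Omega^8$.

We claim that independent standard Gaussian vectors $u,u'$ satisfy

$$|u|^2+|u'|^2\le8s,\qquad 2^{-s}\sum_\omega L_\omega(u)L_\omega(u')\le5e^4s,\tag{21}$$

except with probability $N^{-102}$. The first condition fails with probability exponentially small in $s$. For the second, Fourier inversion gives

$$2^{-s}\sum_\omega e^{-T_\omega(u)^2-T_\omega(u')^2}\le\frac1{4\pi}\int_{\mathbb R^2}e^{-|t|^2/4}\prod_{l=1}^s\Big|\cos\frac{t_1u_l+t_2u_l'}\delta\Big|\,dt.$$

The disc $|t|\le\delta$ contributes at most $\delta^2/4$. Outside it, the factors are independent and each has mean at most $((1+e^{-2})/2)^{1/2}<0.8$. The remaining integral therefore exceeds $\delta^2$ with probability at most $\delta^{-2}0.8^s$. Together with (20), this proves the claim when $K$ is large enough.

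**Step (3): Weights that factor in pairs.** Let $\Phi,\Psi$ be independent standard Gaussian fields on the vertices. Independently for each group, arrange $b/2$ plus signs and $b/2$ minus signs in random order, and assign the first entries to the cells of the group. The resulting signs $\eta_q$ have mean zero, and $\mathrm E\eta_q\eta_{q'}=-1/(b-1)$ for distinct cells in one group.

Put $p=1/(10e^4s)$, $\theta=\arctan(\delta/\sqrt s)$ and $\chi=\frac12\varepsilon\tan\theta$. An *outcome* is either $*$ or a pair $(\omega,y)$ with $y=\pm1$. Define

$$g_{q,\omega}=\varepsilon H_\omega(\Phi_q+\tan\theta\,\Psi_q)+\chi\sqrt{b-1}\,\eta_q,$$

$$w_q(\omega,y)=\frac p{2^s}L_\omega(\Phi_q)L_\omega(\Psi_q)\frac{1+yg_{q,\omega}}2,\qquad \pi_q(\omega,y)=\frac p{2^s}L_\omega(\Phi_q)\frac{1+yf_\Phi(q,\omega)}2.$$

Choose $w_q(*)$ and $\pi_q(*)$ so that each set of weights sums to one. For now, the weights may be negative. We claim that for $q\ne q'$ and all outcomes $o,o'$,

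$$\mathrm E[w_q(o)\mid\Phi]=\pi_q(o),\qquad \mathrm E[w_q(o)w_{q'}(o')\mid\Phi]=\pi_q(o)\pi_{q'}(o').\tag{22}$$

Condition on $\Phi$, on $\eta$, and on the value $\Psi(\nu)$ at the common vertex $\nu$, if there is one. The two sets of weights are then independent. By (18), the conditional mean of $w_q(*)$ is $\pi_q(*)$, and that of $w_q(\omega,y)$ is

$$\pi_q(\omega,y)+\frac{yp\chi}{2^{s+1}}L_\omega(\Phi_q)R_q.$$

Here $R_q=\Psi(\nu)+\sqrt{b-1}\,\eta_q$ if the cells share a fine vertex, and $R_q=\sqrt{b-1}\,\eta_q$ otherwise. In both cases $\mathrm ER_q=0$ and $\mathrm ER_qR_{q'}=0$. This proves (22).

**Step (4): The process.** Let $\mathscr G$ be the event that $(\Phi_q,\Psi_q)$ satisfies (21) for every $q$. Then $\mathrm P(\mathscr G^c)\le N^{-100}$. On $\mathscr G$, Step (1) gives $|g_{q,\omega}|\le4N^{-r}+2s^{-2}\le1$, and (21) gives $w_q(*)\ge1/2$. So every $w_q$ is a probability vector on $\mathscr G$.

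Call $\Phi$ *regular* if $\mathrm P(\mathscr G^c\mid\Phi)\le N^{-50}$. This fails with probability at most $N^{-50}$. Fix a regular $\Phi$. Then $\max_q|\Phi_q|^2\le8s$, so $f_\Phi\in\Theta$, $\|f_\Phi\|_\infty\le1/2$ and $L_\omega(\Phi_q)\le e^4\Omega$. Splitting the first expectation in (22) according to $\mathscr G$ gives

$$\pi_q(*)\ge\tfrac12-C\Omega^2N^{-25}\ge\tfrac14.$$

Thus $\pi_q$ is a strictly positive probability vector.

The ratios $|w_q(o)|/\pi_q(o)$ are bounded by $2L_\omega(\Psi_q)(1+|g_{q,\omega}|)$ for $o=(\omega,y)$, and by $4|w_q(*)|$ for $o=*$. By Step (2), their conditional $L^4$ norms are at most $CN^2$.

Consider the measures

$$\Pi=\bigotimes_q\pi_q,\qquad Q_\Phi=\mathrm E\Big[1_{\mathscr G}\bigotimes_qw_q\ \Big|\ \Phi\Big],$$

and let $h=dQ_\Phi/d\Pi$. For a set $I$ of cells, let $h_I$ be the conditional expectation of $h$ under $\Pi$ given the outcomes in $I$. By (22) and Hölder's inequality,

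$$|h_I-1|\le CN^4N^{-25}\le N^{-20}\qquad\text{whenever }|I|\le2.$$

The part of the Hoeffding expansion of $h$ of order at most two is

$$\tilde h=\sum_{|I|\le2}\sum_{I'\subset I}(-1)^{|I\setminus I'|}h_{I'}.$$

It satisfies $|\tilde h-1|\le4N^{-16}$, and $h-\tilde h$ has conditional mean zero given any two outcomes. Therefore

$$P_\Phi=\big(1+\tfrac12(h-\tilde h)\big)\Pi$$

is a probability measure with the same pair marginals as $\Pi$, and $P_\Phi\ge Q_\Phi/2$.

Form a block of $N^2$ observations as follows. With probability $1-N^{-2}$, draw outcomes from $P_\Phi$ and list the cells, with their outcomes, in uniformly random order. With probability $N^{-2}$, choose one cell $q$ uniformly and draw $N^2$ independent outcomes from $\pi_q$. An outcome $(\omega,y)$ in cell $q$ is read as the input $(q,\omega)$ with output $y$. The outcome $*$ is read as the input $(q,*)$ with output $0$.

Any two positions receive each ordered pair of cells with probability $N^{-4}$. They are therefore independent, with common law $\rho^\Phi(q,o)=N^{-2}\pi_q(o)$. The regressor of this law is $f_\Phi$.

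Concatenating independent blocks and applying a uniform random shift gives a strictly stationary, pairwise independent process. Its first $m$ terms lie in a single block with probability at least $1/2$. Hence the law of $\mathbf z$ dominates $\frac18\mathcal SQ_\Phi$, where $\mathcal S$ denotes sampling $m$ cells without replacement and reporting them with their outcomes.

**Step (5): The reflection.** Set

$$\Phi'=\cos2\theta\,\Phi+\sin2\theta\,\Psi,\qquad \Psi'=\sin2\theta\,\Phi-\cos2\theta\,\Psi.$$

This involution preserves the Gaussian law and the combination $\Phi+\tan\theta\,\Psi$. By (19), $L_\omega$ is a constant times the exponential of a quadratic form, so the involution also preserves $L_\omega(\Phi_q)L_\omega(\Psi_q)$. It therefore preserves all the weights $w_q$, as well as the event

$$\mathscr G'=\mathscr G\cap\{\Phi\text{ and }\Phi'\text{ are regular}\},\qquad \mathrm P(\mathscr G')\ge1-3N^{-50}.$$

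Since the $L^2$ norm dominates the $L^1$ norm, on $\mathscr G'$ every function $f$ satisfies

$$\|f-f_\Phi\|_{L^2(\rho_X^\Phi)}+\|f-f_{\Phi'}\|_{L^2(\rho_X^{\Phi'})}\ge p\varepsilon\,\Upsilon,$$

where

$$\Upsilon=\frac1{N^22^s}\sum_{q,\omega}\min\{L_\omega(\Phi_q),L_\omega(\Phi_q')\}\,|H_\omega(\Phi_q-\Phi'_q)|.$$

Average the risk of an estimator over regular $\Phi$, use the domination from Step (4), and symmetrize under the involution. The worst case risk is then seen to be at least

$$\frac18\,\mathrm E\Big[1_{\mathscr G'}\int\|f_{\mathbf z}-f_\Phi\|_{L^2(\rho_X^\Phi)}\,\Big(\mathcal S\bigotimes_qw_q\Big)(d\mathbf z)\Big]\ge\frac{p\varepsilon}{16}\,\mathrm E[1_{\mathscr G'}\Upsilon].\tag{23}$$

To bound this from below, fix $q,\omega$ and consider the event

$$|Z_\omega(\Phi_q)|\le\delta,\qquad \sqrt s\le Z_\omega(\Psi_q)\le2\sqrt s,\qquad |\Phi_{q,0}|\le1,\qquad |\Psi_{q,0}|\le1.$$

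The four variables are independent, so its probability is at least $c_0/\Omega$. As $N\to\infty$, we have $\theta\to0$ and $\sin2\theta\sim2\delta/\sqrt s$. On this event, the fine coordinate of $\Phi'_q-\Phi_q$ is therefore $o(1)$, while

$$2-o(1)\le Z_\omega(\Phi'_q-\Phi_q)/\delta\le4+o(1).$$

It follows that $|H_\omega(\Phi_q-\Phi'_q)|\ge1$, and that $|T_\omega|\le6$ at both $\Phi_q$ and $\Phi'_q$. The lower bound in (20) now gives $\mathrm E\Upsilon\ge c_0$.

Step (2) also gives $(\mathrm E\Upsilon^2)^{1/2}\le CN^2$, so the complement of $\mathscr G'$ contributes $o(1)$ to $\mathrm E\Upsilon$. Thus (23) is at least $c_0s^{-3}n^{-r}$. Since $N^2\le32m$, this is the stated bound. ■

*Proof:* [Proof of Theorem 5] Put $\varepsilon=2^{-Jr}$, so that $2^J/m\le\varepsilon^2\le Cm^{-2r/(2r+1)}$. The first two steps prove (i), using the effective dimension technique familiar from [4]. The third proves (ii).

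**Step (1):** Let $q=2r+\frac12$. Fix $0\le l\le J$, put $n=2^l$, and define

$$\Phi=\big((n2^{-j})^{q/2}\phi_j\big)_{j\le l},\qquad G=I+\rho(\Phi\Phi^T),\qquad \psi=G^{-1/2}\Phi.$$

For $v\in2\mathscr K$, the part $h$ of $f_v$ with $j\le l$ equals $w\cdot\Phi$ for some $w$ with $|w|\le Cn^{-r}$. Hence

$$h=\tilde w\cdot\psi,\qquad |\tilde w|^2\le\|h\|^2+Cn^{-2r},\qquad \|f_v-h\|_\infty\le Cn^{-r}.\tag{24}$$

Let $B\subset X$ have measure $u$, and put $\Sigma_B=\rho(1_B\Phi\Phi^T)$. We have

$$\rho(1_B|\psi|^2)\le\operatorname{tr}\big((I+\Sigma_B)^{-1}\Sigma_B\big)\le\sum_{2^j\le nu^{1/q}}2^{j+1}+2un^q\sum_{2^j>nu^{1/q}}2^{j(1-q)}\le Cnu^{1/q}.$$

For the middle inequality, bound the contribution of the largest eigenvalues by the dimension of the blocks in the first sum. By Ky Fan's principle, the other eigenvalues of $\Sigma_B$ sum to at most its trace on the remaining blocks.

Taking level sets of $|\psi|$ for $B$, and using $|\psi|^2\le|\Phi|^2\le Cn^q$, we find

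$$Q_\psi(u)^2\le C\min\{n^q,\ nu^{1/q-1}\}.$$

Multiply these two bounds, raised to the powers $\vartheta=(2r-1)/(q-1)\in[0,1)$ and $2-\vartheta$. This gives $Q_\psi(u)^4\le Cn^{2r+1}u^{-2r/q}$. Since $2r<q$, inequality (8) yields

$$\mathrm E|\rho_m((y-f_\rho)\psi)|^2\le\frac{Cn}m,\qquad \mathrm E|(\rho_m-\rho)\psi\psi^T|^2\le\frac{Cn^{2r+1}}m.\tag{25}$$

**Step (2):** Define

$$\Gamma=\sup_{v\in2\mathscr K}\big(\|f_v\|-\sqrt2\,\|f_v\|_m\big),$$

so that $0\le\Gamma\le C$. If $|(\rho_m-\rho)\psi\psi^T|\le1/2$, then (24) implies $\Gamma\le Cn^{-r}$. By (25),

$$\mathrm P(\Gamma>C2^{-lr})\le C2^{l(2r+1)}/m,\qquad 0\le l\le J.$$

Summing over these levels gives $\mathrm E\Gamma^2\le C(\varepsilon^2+2^J/m)\le C\varepsilon^2$.

Now take $l=J$ and $U=|\rho_m((y-f_\rho)\psi)|$, and write $f_{\mathbf z}=f_{c^\circ}+f_v$. The least squares property, (4) and (24) give

$$\|f_{\mathbf z}-f_\rho\|_m^2\le C\varepsilon^2+2U(\|f_v\|+C\varepsilon).$$

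By the definition of $\Gamma$, it follows that $\|f_v\|^2\le C(\Gamma^2+U^2+\varepsilon^2)$. Taking expectations and using (25) and (4) proves (i).

**Step (3):** In case (ii), comparison with $f_{c^\circ}$ gives

$$\|f_{\mathbf z}-f_\rho\|^2\le C\varepsilon^2+4\sum_{j\le J}a_j\,|(\rho_m-\rho)(y\phi_j)|.$$

By (3) and (8), the sum has expectation at most $C2^{J(1/2-r)}m^{-1/2}\le C\varepsilon^2$. ■

## References

[1] N. Alon, O. Goldreich and Y. Mansour, *Almost k-wise Independence versus k-wise Independence*, Information Processing Letters, Vol. 88, pp. 107–110, 2003.

[2] N. Alon and A. Nussboim, *k-wise Independent Random Graphs*, Proc. 49th IEEE Symposium on Foundations of Computer Science, pp. 813–822, 2008.

[3] R. C. Bradley, *Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions*, Probability Surveys, Vol. 2, pp. 107–144, 2005.

[4] A. Caponnetto and E. De Vito, *Optimal Rates for the Regularized Least-Squares Algorithm*, Foundations of Computational Mathematics, Vol. 7, pp. 331–368, 2007.

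[5] F. Cucker and S. Smale, *On the Mathematical Foundations of Learning*, Bulletin of the AMS, Vol. 39, pp. 1–49, 2002.

[6] N. Deb and D. Mukherjee, *Trade-off Between Dependence and Complexity for Nonparametric Learning: an Empirical Process Approach*, arXiv:2401.08978, 2024.

[7] R. DeVore, G. Kerkyacharian, D. Picard and V. Temlyakov, *Mathematical Methods of Supervised Learning*, Technical report 0422, IMI, University of South Carolina, 2004.

[8] D. Doron, J. Murtagh, S. Vadhan and D. Zuckerman, *Spectral Sparsification via Bounded-Independence Sampling*, arXiv:2002.11237, 2020.

[9] H. Hang and I. Steinwart, *Fast Learning from α-Mixing Observations*, Journal of Multivariate Analysis, Vol. 127, pp. 184–199, 2014.

[10] A. Joffe, *On a Set of Almost Deterministic k-Independent Random Variables*, Annals of Probability, Vol. 2, pp. 161–162, 1974.

[11] F. John, *Extremum Problems with Inequalities as Subsidiary Conditions*, in Studies and Essays Presented to R. Courant, Interscience, New York, pp. 187–204, 1948.

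[12] A. J. Kurdila and B. Xu, *Near-Optimal Approximation Rates for Distribution Free Learning with Exponentially, Mixing Observations*, Proc. American Control Conference, Baltimore, 2010.

[13] F. Merlevède, M. Peligrad and E. Rio, *A Bernstein Type Inequality and Moderate Deviations for Weakly Dependent Sequences*, Probability Theory and Related Fields, Vol. 151, pp. 435–474, 2011.

[14] F. Merlevède, M. Peligrad and S. Utev, *Sharp Conditions for the CLT of Linear Processes in a Hilbert Space*, Journal of Theoretical Probability, Vol. 10, pp. 681–693, 1997.

[15] D. S. Modha and E. Masry, *Minimum Complexity Regression Estimation with Weakly Dependent Observations*, IEEE Trans. on Information Theory, Vol. 42, pp. 2133–2145, 1996.

[16] C. J. Stone, *Optimal Global Rates of Convergence for Nonparametric Regression*, Annals of Statistics, Vol. 10, pp. 1040–1053, 1982.

[17] H. Sun and Q. Wu, *Regularized Least Square Regression with Dependent Samples*, Advances in Computational Mathematics, Vol. 32, pp. 175–189, 2010.

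[18] I. Ziemann, S. Tu, G. J. Pappas and N. Matni, *Sharp Rates in Dependent Learning Theory: Avoiding Sample Size Deflation for the Square Loss*, arXiv:2402.05928, 2024.
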